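\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\title{\LARGE \bf On the convergence margin of imitation dynamics\\ in near-potential population games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The imitation dynamics of Zino, Como, and Fagnani only require the net flow between two actions to be directed toward the better one. We ask how far a game can be from a potential game before some dynamics in this class stops converging to Nash equilibrium. For $n$ actions and rewards $-Mx$, with $M$ symmetric and $\|M-I\|\le1/2$, every perturbation with Lipschitz constant at most $4^{-n}$ preserves the convergence of all such dynamics. An exponential bound cannot be avoided. For every $\eta\in(0,1/2]$ and $n\ge4$, we construct a symmetric $M$ with $\|M-I\|\le\eta$ and a skew-symmetric perturbation of norm at most $3\cdot2^{-\eta^2n/8000}$ under which an imitation dynamics has a stable limit cycle. Its switching rates depend only on the actions and rewards of the two interacting players, though not only on the difference of the rewards. For $M=I$, in contrast, the tolerated perturbation is inverse polynomial in $n$.
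\end{abstract}

\section{Introduction}

Imitation asks very little of the members of a large population: each of them compares its own reward with that of another player, and may then copy that player's action. Zino, Como, and Fagnani \cite{ZCF} proposed to study at once all the dynamics of this kind in which the net flow between any two actions points toward the better rewarded one. This class is larger than that of the monotone imitative dynamics in \cite{Sandholm2010}. The main theorem of \cite{ZCF} states that, in a potential game \cite{Sandholm2001}, each of these dynamics approaches the Nash equilibria from every fully supported configuration. A network version is studied in \cite{CFZ}.

With three or more actions, an arbitrarily small change of the rewards can destroy the potential, and one would like to know whether convergence survives. For finite games close to a potential game, several learning rules are known to approach sets of approximate equilibria \cite{Candogan}. For strictly stable population games, convergence holds for the replicator equation and for dynamics with an integrable revision protocol \cite{HS}. Monotonicity with respect to the rewards is not sufficient by itself \cite{HS,Friedman}, and limit cycles caused by pair-dependent weights appear, for another class of dynamics, in \cite[Sec.~4]{Benaim}. To our knowledge, no earlier work determines how small a perturbation must be for convergence to persist throughout the class of \cite{ZCF}.

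Our main result, Theorem \ref{thm:main}, answers this question for well-conditioned concave quadratic potentials. The tolerated perturbation is positive, although no bound is imposed on the imitation rates. In the worst case it is $2^{-\Theta(n)}$, where $n$ is the number of actions, and this remains true when the Hessian of the potential is confined to any fixed, small neighborhood of $-I$. At $-I$ itself it is inverse polynomial. The limit cycles that we construct use only the information of pairwise meetings, and their amplitude does not vanish with the perturbation. Their existence near equilibrium rests on the extra generality of \cite{ZCF}: for large $n$, monotone dynamics have no such cycles in the same games.

The positive result adapts a convex set from the theory of Skorokhod problems and hysteresis \cite{DI,DT,Krejci}. The main contribution is the negative result. It comes from a recursive construction in which a bounded number of additional actions halves the energy lost during an oscillation. Two known ideas suggested it: charging a capacitor through a ladder of intermediate voltages \cite{SK}, and rotating a vector almost without loss by nested products of projections \cite{KP}. No proof below relies on the convergence theorem of \cite{ZCF}.

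Section \ref{sec:model} describes the model and defines the convergence margin. Section \ref{sec:main} proves the main result. Section \ref{sec:examples} treats identical resources and monotone dynamics, and Section \ref{sec:conclusion} lists what remains open. Three auxiliary lemmas are proved in the Appendix.

We write $\1$ for the all-one vector, $\delta^{(i)}$ for the $i$th coordinate vector, $u_{ij}=\delta^{(i)}-\delta^{(j)}$, and $\mc H=\{z:\1^Tz=0\}$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\|z\|_M^2=z^TMz$. Block-diagonal matrices are written with $\oplus$. A \emph{Laplacian} is a matrix $L(\omega)=\sum_{i<j}\omega_{ij}u_{ij}u_{ij}^T$ with $\omega_{ij}\ge0$.

\section{Population Games and Imitation Dynamics}\label{sec:model}

Let $\mc A=\{1,\dots,n\}$, $n\ge2$, be the action set. Configurations are points of the simplex $\mc X=\{x\in\R^n_+:\1^Tx=1\}$, whose barycenter is $\bar x=\1/n$. A population game is a Lipschitz reward function $r:\mc X\to\R^n$. For nonempty $\mc S\subseteq\mc A$, the set $\mc N_{\mc S}$ consists of the configurations supported in $\mc S$ at which each action in use has maximal reward within $\mc S$. The Nash equilibria form the set $\mc N=\mc N_{\mc A}$.

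\begin{definition}[Imitation dynamics \cite{ZCF}]
An imitation dynamics is a system
\begin{equation}\label{eq:dyn}
\dot x_i=x_i\varphi_i(x),\quad \varphi_i(x)=\sum_{j}x_j\big(f_{ji}(x)-f_{ij}(x)\big),
\end{equation}
with Lipschitz rates $f_{ij}:\mc X\to\R$ that satisfy
\begin{equation}\label{eq:sign}
\sgn\big(f_{ji}(x)-f_{ij}(x)\big)=\sgn\big(r_i(x)-r_j(x)\big).
\end{equation}
\end{definition}\medskip

Thus $\dot x$ is a nonnegative combination of the vectors $u_{ij}$ with $r_i>r_j$. Solutions stay in $\mc X$ and keep their support.

\begin{example}[Reward-dependent sensitivities]\label{ex:K}
Let the functions $K_{ij}:\R^2\to(0,\infty)$ be smooth, with $K_{ij}(a,b)=K_{ji}(b,a)$, and put
\begin{equation}\label{eq:K}
f_{ij}=K_{ij}(r_i,r_j)\max\{r_j-r_i,0\}.
\end{equation}
Players only copy better actions, and use only the two actions and the two rewards observed in a meeting. This is the information pattern of \cite{CFZ}. The dynamics is $\dot x=L(\omega)r$ with $\omega_{ij}=x_ix_jK_{ij}(r_i,r_j)$. For $K_{ij}\equiv1$ it is the replicator equation.
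\end{example}\medskip

\begin{remark}\label{rem:monotone}
The monotone dynamics of \cite{Sandholm2010} have the further property that $r_i\ge r_j$ implies $\varphi_i\ge\varphi_j$. Condition \eqref{eq:sign} does not require this.
\end{remark}\medskip

For symmetric positive definite $M$, the game $r(x)=-Mx$ has the strictly concave potential $-x^TMx/2$. We study its perturbations
\begin{equation}\label{eq:game}
r(x)=-Mx+h(x).
\end{equation}

\begin{definition}[Convergence margin]
The margin $\eps^*(M)$ is the supremum of the numbers $\eps$ such that, for every $\eps$-Lipschitz $h:\mc X\to\R^n$, every fully supported solution of every imitation dynamics for \eqref{eq:game} approaches $\mc N$.
\end{definition}\medskip

Let $\lambda$ be the least eigenvalue of $M$. If $h$ has Lipschitz constant less than $\lambda$, or is affine with skew-symmetric linear part, then $(x-y)^T(r(x)-r(y))<0$ for $x\ne y$. Such a game is called strictly stable, and each $\mc N_{\mc S}$ is then a single point.

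\section{The Convergence Margin in\\ Near-Potential Games}\label{sec:main}

We first show that the margin is positive. The potential is replaced by a nonsmooth Lyapunov function, whose rate of decrease dominates the speed of the solution.

A nonempty compact convex set $\mc B=-\mc B\subset\mc H$ is a \emph{guiding set of radius $\Lambda$} for $M$ if $\|w\|_M\le\Lambda$ on $\mc B$ and the following holds: whenever $r\in\R^n$ and $w$ maximizes $w^Tr$ over $\mc B$,
\begin{equation}\label{eq:guide}
r_i>r_j\quad\Longrightarrow\quad w^TMu_{ij}\ge\|u_{ij}\|_M.
\end{equation}
Necessarily $\Lambda\ge1$. We associate with $\mc B$ the seminorm $V(r)=\max_{w\in\mc B}w^Tr$.

\begin{lemma}\label{lem:guide}
Every symmetric positive definite $M$ with condition number $\kappa$ has a guiding set of radius $n(2\kappa)^{(n-1)/2}$.
\end{lemma}\medskip

The proof is in the Appendix.

\begin{lemma}\label{lem:conv}
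Let $M$ have least eigenvalue $\lambda>0$ and a guiding set of radius $\Lambda$. Let $h$ be $\eps$-Lipschitz with $\eps<\lambda/\Lambda$. Then every solution of every imitation dynamics for \eqref{eq:game} has finite length and converges to the only point of $\mc N_{\mc S}$, where $\mc S$ is the support of $x(0)$.
\end{lemma}
\begin{proof}
Write $r(t)=r(x(t))$. For almost every $t$, both $r$ and $V(r)$ are differentiable at $t$. If $w$ is a maximizer for $r(t)$, the function $V(r(\cdot))-w^Tr(\cdot)$ has a minimum at $t$, so that $\dot V=w^T\dot r$. Since $\dot x$ is a nonnegative combination of the $u_{ij}$ with $r_i>r_j$, property \eqref{eq:guide} and the triangle inequality give $w^TM\dot x\ge\|\dot x\|_M$. Hence
\begin{equation}\label{eq:Vdot}
\dot V\le-\|\dot x\|_M+\eps|w||\dot x|\le-(1-\eps\Lambda/\lambda)\|\dot x\|_M.
\end{equation}
As $V\ge0$, the solution has finite length, and therefore a limit $x^*$ supported in $\mc S$.

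For $i\in\mc S$, the identity $x_i(t)=x_i(0)\exp\int_0^t\varphi_i$ and the bound $x_i\le1$ force $\varphi_i(x^*)\le0$. Take $i\in\mc S$ with maximal reward within $\mc S$ at $x^*$. By \eqref{eq:sign}, all terms of $\varphi_i(x^*)$ are nonnegative, so they all vanish. Thus $r_j(x^*)=r_i(x^*)$ whenever $x_j^*>0$, that is, $x^*\in\mc N_{\mc S}$. This set is a single point because $\eps<\lambda$.
\end{proof}\medskip

We turn to the construction of cycles. In a game $r(x)=G(\bar x-x)$, the dynamics of Example \ref{ex:K} moves the rewards according to $\dot r=-GL(\omega)r$. We first treat $\omega$ as a control. Let $\mc T(G)$ be the closure of the set of finite products of matrices $e^{-GL}$, where $L$ ranges over the Laplacians. It is a semigroup, and we will use the following fact repeatedly:
\begin{equation}\label{eq:idem}
(GL)^2=GL\ \Longrightarrow\ I-GL=\lim_{t\to\infty}e^{-tGL}\in\mc T(G).
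\end{equation}

For symmetric positive definite $M$, we have
\begin{equation}\label{eq:detpos}
\det(I+T)>0\qquad\text{for all }T\in\mc T(M).
\end{equation}
Indeed, along $\dot r=-MLr$ the argument for \eqref{eq:Vdot} gives $\dot V\le-\|Lr\|_M=-\|M^{-1}\dot r\|_M$. By the triangle inequality and continuity,
$$V(Tr)+\|M^{-1}(r-Tr)\|_M\le V(r),\qquad T\in\mc T(M).$$
This excludes real eigenvalues of $T$ in $(-\infty,-1]$, and \eqref{eq:detpos} follows. The next lemma, proved in the Appendix, shows that the opposite sign produces a limit cycle.

\begin{lemma}\label{lem:real}
Let $n\ge4$, let $G\1=G^T\1=\1$, and let $G+G^T$ be positive definite. Suppose that $\det(I+T)<0$ for some $T\in\mc T(G)$. Then, for every $\vartheta\in(0,1)$, the game $r(x)=G(\bar x-x)$ admits an imitation dynamics of the form \eqref{eq:K} with a nonconstant, orbitally exponentially stable periodic solution such that
\begin{equation}\label{eq:amp}
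\max_{t,i}|nx_i(t)-1|=\vartheta.
\end{equation}
\end{lemma}\medskip

We therefore look for potential games in which \eqref{eq:detpos} almost fails.

\begin{definition}
An \emph{oscillator} is a triple $(M,\rho,\gamma)$, where $M$ is symmetric positive definite, $M\1=\1$, $\rho\in\mc H$, $\rho^TM^{-1}\rho=1$, $0\le\gamma<1$, and $T\rho=-\gamma\rho$ for some $T\in\mc T(M)$. Its \emph{loss} is $1-\gamma$.
\end{definition}\medskip

Our key step couples an oscillator weakly to $4m+2$ new actions, whose rewards occupy the rungs of a ladder. Each reversal of the old oscillator moves some new actions by one rung, half of them upward and half downward. After $2m+1$ reversals the ladder is upside down. In units of a squared rung spacing, it stores an energy of order $m^3$, and for large $m$ this outweighs the repeated losses. The exact positions of the rungs are supplied by the next lemma, proved in the Appendix.

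\begin{lemma}\label{lem:ladder}
Let $m\ge3$, $\beta>0$, and $\gamma\in[0,1)$. There exist $\mu\in(0,1)$ and reals $a_0,\dots,a_{m+1}$ such that, with $\sigma=a_m+a_{m+1}$,
\begin{gather}
a_{m+1-j}=-a_j\ \ (0\le j\le m+1),\label{eq:l0}\\
a_{m+1}=a_m/\mu+1,\label{eq:l1}\\
a_{j-1}+a_{j+1}=2\mu^2a_j\ \ (1\le j\le m),\label{eq:l2}\\
\frac{\mu-\gamma}{1+\gamma}=2\beta^2\Big(\frac\sigma\mu-m\Big),\label{eq:l3}\\
\sigma\ge m+\tfrac13(m^3-m)(1-\mu).\label{eq:l4}
\end{gather}
\end{lemma}\medskip

Fix $\eta\in(0,1/2]$ and set
$$m=\Big\lceil\frac{900}{\eta^2}\Big\rceil,\quad N=2m+1,\quad\beta^2=\frac{\eta^2}{72N},\quad c=2m\beta^2,$$
with $\beta>0$. Index the $2N$ new actions by $k\in\mathbb Z/2N\mathbb Z$, and let $b_k=(-1)^{k+1}\beta$. Then $|b|=\eta/6$ and $c\le\eta^2/72$.

\begin{lemma}\label{lem:half}
Let $(M,\rho,\gamma)$ be an oscillator, and let
\begin{equation}\label{eq:Mprime}
M'=\begin{pmatrix}M+c\rho\rho^T&\rho b^T\\ b\rho^T&I\end{pmatrix}.
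\end{equation}
Then there is an oscillator $(M',\rho',\gamma')$ with $1-\gamma'\le(1-\gamma)/2$ and $\rho'=(\tau\rho,\pi)$ for some $\pi\in\R^{2N}$ and $0<\tau\le1/2$.
\end{lemma}
\begin{proof}
Clearly $M'\1=\1$. The Schur complement $M-(|b|^2-c)\rho\rho^T$ is positive definite, because $\rho^TM^{-1}\rho=1$ and $|b|<1$. Hence so is $M'$. We write reward vectors as $(r,p)$, with $r$ for the old actions and $p$ for the new ones. Let $\mc T_0\subseteq\mc T(M')$ be the closed semigroup generated using only the Laplacians with no link between an old and a new action.

\emph{Step 1: running the old oscillator.} Match the new actions $2j-1$ and $-2j$, for $1\le j\le m$. The unmatched ones are $2j$, for $0\le j\le m$, and $1-2j$, for $1\le j\le m+1$. Let $P$ be the orthogonal projection onto the span of the vectors $u_{2j-1,-2j}$. It is a Laplacian. The vector $Pb$ agrees with $b$ on the matched actions and vanishes elsewhere, so $|Pb|^2=c$. Put $\hat b=b-Pb$.

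The matrix $M'(0\oplus P)$ is idempotent. As in \eqref{eq:idem}, $\mc T_0$ contains $Q=I-M'(0\oplus P)$, which acts by
\begin{equation}\label{eq:Q}
Q(r,p)=\big(r-\rho\,b^TPp,\ p-Pp\big).
\end{equation}
It equalizes the rewards in each matched pair, and its range is $\{Pp=0\}$. For $T\in\mc T(M)$ define
$$\hat T(r,p)=\big(Tr,\ p-\hat b\,\rho^TM^{-1}(r-Tr)\big).$$
We claim that $\hat TQ\in\mc T_0$. The map $T\mapsto\hat T$ is continuous and multiplicative, and $\hat T$ preserves the range of $Q$. It thus suffices to consider $T=e^{-ML}$. With $F=M'(L\oplus0)$, expansion to first order on the range of $Q$ gives
$$e^{-QF}Q=\lim_{q\to\infty}\big(Qe^{-F/q}\big)^qQ\in\mc T_0.$$
Since $c=|Pb|^2$, we have $QM'(z,0)=(Mz,\hat b\rho^Tz)$. The flow of $-QF$ is therefore $\dot r=-MLr$, $\dot p=\hat b\rho^TM^{-1}\dot r$. Its time-one map is $\hat T$, which proves the claim.

\emph{Step 2: advancing by one rung.} Take $T\in\mc T(M)$ with $T\rho=-\gamma\rho$, and take $\mu$ and $a_j$ from Lemma \ref{lem:ladder}. Let $s=1/(\beta(1+\gamma))$ and $v=(s\rho,p)$, where
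$$\begin{array}{ll}
p_{2j-1}=p_{-2j}=a_j&(1\le j\le m),\\
p_{2j}=a_j/\mu&(0\le j\le m),\\
p_{1-2j}=a_j/\mu&(1\le j\le m+1).
\end{array}$$
Then $Qv=v$, and \eqref{eq:l0} gives $p_{k+N}=-p_k$. Define the signed shift $\Sigma(r,p)=(-r,(p_{k+1})_k)$. We show that
\begin{equation}\label{eq:step}
Q\,\Sigma^{-1}\hat TQ\,v=\mu v.
\end{equation}
The map $\hat T$ replaces $s\rho$ with $-\gamma s\rho$ and adds $(-1)^k$ to $p_k$ at each unmatched $k$. Hence $\Sigma^{-1}\hat Tv=(\gamma s\rho,\tilde p)$, where, for $1\le j\le m$,
\begin{align*}
\tilde p_{2j-1}&=a_{j-1}/\mu+1,&\tilde p_{-2j}&=a_{j+1}/\mu-1,\\
\tilde p_{2j}&=a_j,&\tilde p_{1-2j}&=a_j,\\
\tilde p_0&=a_1/\mu-1,&\tilde p_{-2m-1}&=a_m/\mu+1.
\end{align*}
By \eqref{eq:l0} and \eqref{eq:l1}, the last two entries are $a_0$ and $a_{m+1}$. So $\tilde p_k=\mu p_k$ at every unmatched $k$. By \eqref{eq:l2}, the mean of $\tilde p$ on the $j$th pair is $\mu a_j$. Thus $\tilde p-P\tilde p=\mu p$. Finally, a telescoping sum and \eqref{eq:l0} give
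$$b^TP\tilde p=\beta\sum_{j=1}^m(\tilde p_{2j-1}-\tilde p_{-2j})=-2\beta\Big(\frac\sigma\mu-m\Big).$$
By \eqref{eq:l3}, this equals $-(\mu-\gamma)s$. Now \eqref{eq:Q} yields \eqref{eq:step}.

\emph{Step 3: reversing the ladder.} Since $b_{k+1}=-b_k$, the matrix $\Sigma$ commutes with $M'$. Conjugation by $\Sigma$ also preserves the set of Laplacians that generate $\mc T_0$, hence preserves $\mc T_0$. It follows that
$$(Q\Sigma^{-1}\hat TQ)^N=\Sigma^{-N}T'\qquad\text{for some }T'\in\mc T_0.$$
As $N$ is odd and $p_{k+N}=-p_k$, we have $\Sigma^Nv=-v$. Therefore $T'v=-\mu^Nv$. The entries of $v$ sum to zero, so we obtain an oscillator with $\gamma'=\mu^N$ and $\rho'=v/(v^TM'^{-1}v)^{1/2}$.

By \eqref{eq:l3} and \eqref{eq:l4},
$$1-\gamma\ge\frac{\mu-\gamma}{1+\gamma}\ge\frac23\beta^2(m^3-m)(1-\mu).$$
Using $1-\mu^N\le N(1-\mu)$, we get
$$\frac{1-\gamma'}{1-\gamma}\le\frac{108}{\eta^2m}\cdot\frac{N^2}{m^2-1}\le\frac{108}{900}\cdot\frac{25}6=\frac12,$$
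where $N^2/(m^2-1)\le25/6$ because $m\ge26$. To bound $\tau$, take $z=(0,p)$ in the inequality $v^TM'^{-1}v\ge2v^Tz-z^TM'z$. This gives
$$v^TM'^{-1}v\ge|p|^2\ge2(a_m^2+a_{m+1}^2)\ge\sigma^2\ge m^2.$$
Hence $\tau^2\le1/(\beta m)^2=72N/(\eta m)^2\le3\cdot72/900<1/4$.
\end{proof}\medskip

A small loss can be overcome by a small non-potential coupling to two more actions. Let $y=(1,-1)^T/\sqrt2$.

\begin{lemma}\label{lem:pump}
Let $(M,\rho,\gamma)$ be an oscillator, let $\eps^2>(1-\gamma)/(1+\gamma)$, and let
$$G=\begin{pmatrix}M&\eps\rho y^T\\-\eps y\rho^T&I\end{pmatrix}.$$
Then $\det(I+T')<0$ for some $T'\in\mc T(G)$.
\end{lemma}
\begin{proof}
Take $T\in\mc T(M)$ with $T\rho=-\gamma\rho$. The flow of $-G(L\oplus0)$ is $\dot r=-MLr$, $\dot p=-\eps y\rho^TM^{-1}\dot r$. Passing to products and limits, and using \eqref{eq:idem} for the Laplacian $0\oplus yy^T$, we see that $\mc T(G)$ contains the maps
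\begin{align*}
\hat T(r,p)&=\big(Tr,\ p+\eps y\rho^TM^{-1}(r-Tr)\big),\\
Q(r,p)&=\big(r-\eps\rho y^Tp,\ p-yy^Tp\big).
\end{align*}
The range of $T'=Q\hat T$ lies in $\{y^Tp=0\}$. On this subspace $T'$ fixes $p$ and acts on $r$ as $T-\eps^2\rho\rho^TM^{-1}(I-T)$. The formula for the determinant of a rank-one update gives
$$\det(I+T')=2\det(I+T)\Big(1-\eps^2\frac{1+\gamma}{1-\gamma}\Big),$$
which is negative by \eqref{eq:detpos}.
\end{proof}\medskip

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n\ge4$ and $\eta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Let $M$ be symmetric with $\|M-I\|\le1/2$, and let $h$ be $4^{-n}$-Lipschitz. Then every solution of every imitation dynamics for \eqref{eq:game} converges to the only point of $\mc N_{\mc S}$, where $\mc S$ is the support of $x(0)$.
\item[(ii)] There exist a symmetric matrix $M$ and a skew-symmetric matrix $E$, both $n\times n$, with
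$$\|M-I\|\le\eta,\qquad\|E\|\le3\cdot2^{-\eta^2n/8000},$$
such that the following holds. The game $r(x)=(M+E)(\bar x-x)$ is strictly stable and has $\mc N=\{\bar x\}$. Yet, for every $\vartheta\in(0,1)$, some imitation dynamics of the form \eqref{eq:K} has a nonconstant, orbitally exponentially stable periodic solution satisfying \eqref{eq:amp}.
\end{enumerate}
In particular,
$$4^{-n}\le\inf_{\substack{M=M^T\\ \|M-I\|\le\eta}}\eps^*(M)\le3\cdot2^{-\eta^2n/8000}.$$
\end{theorem}
\begin{proof}
(i) Here $\lambda\ge1/2$ and $\kappa\le3$. Since $2n\,6^{(n-1)/2}<4^n$, Lemmas \ref{lem:guide} and \ref{lem:conv} apply.

(ii) Start from the two-action oscillator $(M_0,\rho_0,\gamma_0)=(I,y,0)$, for which $T=I-yy^T$. Lemma \ref{lem:half} produces oscillators $(M_l,\rho_l,\gamma_l)$ with $2+2Nl$ actions and $1-\gamma_l\le2^{-l}$.

We show by induction on $l$ that $\|M_l-I\|\le\eta$. Suppose this holds for all smaller indices, and pad vectors with zeros. Let $Y$ have columns $\rho_0,\dots,\rho_{l-1}$. Let the $j$th column of $Z$ be the copy of $b$ on the $j$th group of added actions. By \eqref{eq:Mprime},
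$$M_l-I=cYY^T+YZ^T+ZY^T,\qquad\|Z\|=\eta/6.$$
We have $\rho_j=\tau_j\rho_{j-1}+\pi_j$, with $\pi_0=\rho_0$. The vectors $\pi_j$ have disjoint supports, and $|\pi_j|^2\le|\rho_j|^2\le\|M_j\|\le3/2$ for $j<l$. Thus $Y(I-S)=(\pi_0,\dots,\pi_{l-1})$, where $S$ is a weighted shift with $\|S\|\le1/2$. It follows that $\|Y\|\le\sqrt6$, and
$$\|M_l-I\|\le\eta^2/12+\sqrt6\,\eta/3\le\eta.$$

Now take $l=\lfloor(n-4)/(2N)\rfloor$. Pad $M_l$ with an identity block and $\rho_l$ with zeros, to get an oscillator with $n-2$ actions. Apply Lemma \ref{lem:pump} with $\eps^2=\frac43\,2^{-l}$, and let $M$ and $E$ be the symmetric and skew-symmetric parts of $G$. Then $\|M-I\|\le\eta$. Since $l\ge n/(2N)-2$ and $4N\le8000/\eta^2$,
$$\|E\|=\eps|\rho_l|\le2^{(1-l)/2}\le3\cdot2^{-\eta^2n/8000}.$$
Moreover $G\1=G^T\1=\1$, so Lemma \ref{lem:real} provides the periodic solution. It is fully supported, and it avoids the rest point $\bar x$. The game has the form \eqref{eq:game} with $h(x)=\bar x-Ex$, whence $\eps^*(M)\le\|E\|$.
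\end{proof}\medskip

Taking $\vartheta=1/2$, an exponentially small departure from a potential game makes the share of some action deviate periodically by half of its equilibrium value, from an open set of initial configurations.

\section{Examples}\label{sec:examples}

Two examples show that the exponential bound needs both $\eta>0$ and the full class \eqref{eq:sign}.

\subsection{Identical resources}

\begin{example}\label{ex:identity}
The matrix $M=I$ describes a congestion game on $n$ identical resources. For $n\ge4$,
\begin{equation}\label{eq:identity}
\sqrt{\frac6{n^3-n}}\le\eps^*(I)\le\tan\frac\pi{2n}.
\end{equation}

For the first inequality, let $\mc B$ be the convex hull of all permutations of the vector $\sqrt2\,(k-\frac{n+1}2)_{k=1}^n$. If $r_i>r_j$, every vertex that maximizes $w^Tr$ has $w_i-w_j\ge\sqrt2$, and so does every maximizer. Thus $\mc B$ is a guiding set of radius $\sqrt{(n^3-n)/6}$, and Lemma \ref{lem:conv} applies. Here $V$ is a weighted sum of the sorted rewards, a device familiar from consensus problems \cite{HT}.

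For the second, index the actions modulo $n$ and put $z(\theta)=(\cos(\theta+2\pi k/n))_k$. These vectors span a plane in $\mc H$. Define the skew-symmetric matrix $J$, of norm one, by $Jz(\theta)=z(\theta-\pi/2)$ on this plane and $J=0$ on its orthogonal complement. Let $G=I+\eps J$.

Let $R_j$ be the permutation matrix of $k\mapsto-j-k$. Then $R_jz(\theta)=z(2\pi j/n-\theta)$ and $R_jJ=-JR_j$. The projection $P_j=(I-R_j)/2$ is a Laplacian with $P_jJP_j=0$. By \eqref{eq:idem}, $Q_j=I-GP_j$ belongs to $\mc T(G)$, and
$$Q_j\,z(\pi j/n-\alpha)=(\cos\alpha+\eps\sin\alpha)\,z(\pi j/n).$$
On the plane, $T=Q_n\cdots Q_1$ therefore has the eigenvalues $0$ and $-(\cos\frac\pi n+\eps\sin\frac\pi n)^n$. On the orthogonal complement it is a product of orthogonal projections, which has no real eigenvalue in $(-\infty,-1]$. So $\det(I+T)<0$ when $\eps>\tan(\pi/2n)$, and Lemma \ref{lem:real} gives a stable limit cycle.
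\end{example}

\subsection{Monotone dynamics}

\begin{example}
Consider the game of Theorem \ref{thm:main}(ii), with $n$ so large that $\|E\|<1/(16n^2)$. We show that no monotone dynamics (Remark \ref{rem:monotone}) has a nonconstant periodic solution in the region where $1/(2n)\le x_i\le2/n$ for all $i$. This region contains the cycles of Theorem \ref{thm:main} with $\vartheta\le1/2$.

Put $z=x-\bar x$, and let $\osc$ denote the difference between the largest and the smallest entry of a vector. Since $\sum_ix_i\varphi_i=0$, monotonicity gives, in this region,
$$r^T\dot x=\sum_{i<j}x_ix_j(r_i-r_j)(\varphi_i-\varphi_j)\ge\frac{\osc r\,\osc\varphi}{4n^2}.$$
Also $|z|/2\le|r|\le\sqrt n\,\osc r$ and $|\dot x|\le(2/\sqrt n)\osc\varphi$. Therefore
$$\frac{d}{dt}\frac{z^TMz}2=-r^T\dot x-(Ez)^T\dot x\le-\Big(\frac1{16n^2}-\|E\|\Big)|z||\dot x|,$$
which rules out such a solution. The replicator equation even converges from every fully supported configuration, since the game is strictly stable \cite{HS}.
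\end{example}

\section{Conclusion and Further Work}\label{sec:conclusion}

For well-conditioned concave quadratic potentials, convergence of all the imitation dynamics of \cite{ZCF} extends to a neighborhood of non-potential games. In the worst case, the radius of that neighborhood is $2^{-\Theta(n)}$ for each fixed $\eta\in(0,1/2]$. No extension of the theorem of \cite{ZCF} can therefore tolerate perturbations of inverse polynomial size in all such games, even if the perturbed game is required to be linear and strictly stable.

We have not optimized the constants, and the dependence of the true exponent on $\eta$ remains open, as does the gap in \eqref{eq:identity}. Our cycling dynamics use the two rewards of a meeting separately. We do not know the margin for the smaller class in which each $f_{ij}$ depends only on $r_j-r_i$.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:guide}}

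Sets with a property like \eqref{eq:guide} were introduced in \cite{DI}. The intersection of cylinders used below follows the treatment of polyhedral hysteresis operators in \cite{Krejci}; see also \cite{DT}. We choose the radii by means of volumes in order to obtain a single exponential.

Equip $\mc H$ with the inner product $\langle z,z'\rangle=z^TMz'$. In this proof, distances, volumes, and projections refer to it. Call a subspace $W\subseteq\mc H$ a \emph{flat} if it is spanned by some of the unit vectors $u_{ij}/\|u_{ij}\|_M$. Let $P_W$ be the projection onto $W$. Let $v(W)\le1$ be the least volume of a parallelepiped spanned by a basis of $W$ made of these unit vectors, with $v(\{0\})=1$.

If the columns of $U$ are $d$ independent vectors $u_{ij}$, then $\det(U^TU)$ is a positive integer. With $\lambda$ the least eigenvalue of $M$, we get $\det(U^TMU)\ge\lambda^d$, while $\|u_{ij}\|_M^2\le2\kappa\lambda$. Hence $v(W)^2\ge(2\kappa)^{-\dim W}$, and
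$$a_W:=\frac{\dim W}{v(W)}<\Lambda:=n(2\kappa)^{(n-1)/2}.$$
Let $\mc B$ be the set of $w\in\mc H$ such that
\begin{equation}\label{eq:cyl}
\|w-P_Ww\|_M^2+a_W^2\le\Lambda^2\qquad\text{for every flat }W.
\end{equation}
It is closed, convex, and symmetric, and the flat $\{0\}$ gives $\|w\|_M\le\Lambda$.

Let $w$ maximize $w^Tr$ on $\mc B$, let $r_i>r_j$, and put $e=u_{ij}/\|u_{ij}\|_M$. Let $g\in\mc H$ satisfy $\langle g,z\rangle=r^Tz$ on $\mc H$, so that $\langle g,e\rangle>0$. All the constraints \eqref{eq:cyl} are strict at the origin. By the Karush--Kuhn--Tucker conditions, $g$ is a nonnegative combination of the vectors $w-P_Ww$ over the active flats. So there is an active $W$ such that $\nu=w-P_Ww$ has $\langle e,\nu\rangle>0$. In particular, $e$ has distance $s>0$ from $W$.

The flat $W'=W+\R e$ has $v(W')\le s\,v(W)$, whence $s\,a_{W'}\ge a_W+1$. Comparing the active constraint with the one for $\{0\}$ gives $\|P_Ww\|_M\le a_W$. Comparing it with the one for $W'$, and using $\|w-P_{W'}w\|_M^2=\|\nu\|_M^2-\langle e,\nu\rangle^2/s^2$, gives
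\begin{align*}
\langle e,\nu\rangle^2&\ge s^2(a_{W'}^2-a_W^2)\ge(a_W+1)^2-s^2a_W^2\\
&\ge\big(a_W\sqrt{1-s^2}+1\big)^2.
\end{align*}
Since $\|P_We\|_M=\sqrt{1-s^2}$, we conclude that $\langle e,w\rangle=\langle e,\nu\rangle+\langle P_We,P_Ww\rangle\ge1$. This is \eqref{eq:guide}. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:real}}

We use the rewards as coordinates, so that $r\in\mc H$ and $x=\bar x-G^{-1}r$.

\emph{Step 1: a closed curve.} Consider
\begin{equation}\label{eq:control}
\dot r=-GL(\omega(t))\,r.
\end{equation}
Its transition matrix $\Psi$ over $[0,1]$ depends continuously on $\omega\in L^1$. Every finite product of matrices $e^{-GL}$ arises in this way from a piecewise constant $\omega$. Hence $\det(I+\Psi)<0$ for some smooth, strictly positive, $1$-periodic $\omega$.

For $\omega\equiv1$, the matrix $\Psi$ fixes $\1$ and equals the strict contraction $e^{-nG}$ on $\mc H$, so $\det(I+\Psi)>0$. Somewhere on the segment between these two controls, $\Psi$ has the eigenvalue $-1$. The eigenvector lies in $\mc H$, since $\1^T\Psi=\1^T$. We obtain a $2$-periodic solution of \eqref{eq:control} in $\mc H\setminus\{0\}$.

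Call a smooth closed curve in $\mc H\setminus\{0\}$ \emph{admissible} if it solves \eqref{eq:control} for some smooth, strictly positive $\omega$ of the same period. Admissibility is open in the $C^1$ topology. Indeed, for $r\in\mc H\setminus\{0\}$ the pairs with $r_i\ne r_j$ form a connected graph. The linear map $\omega\mapsto L(\omega)r$, extended to weights of any sign, is therefore onto $\mc H$ and has a right inverse that is smooth in $r$. A $C^1$-small change of the curve can thus be matched by a uniformly small, smooth change of $\omega$.

\emph{Step 2: general position.} For $\xi\in\mc H$ with nonzero entries, let $W(\xi)$ be the matrix with entries
$$W_{ij}(\xi)=u_{in}^T\diag(\xi)^{-1}Gu_{jn},\qquad1\le i,j\le n-2.$$
At $\xi=\1-n\delta^{(n-1)}$ its entries are $u_{in}^TGu_{jn}$, so its symmetric part is positive definite and its leading principal minors are positive. These minors are rational functions of $\xi$, and are therefore nonzero on an open dense subset of $\mc H$. After a small perturbation of the curve, the following holds on an interval of times:
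\begin{enumerate}
\item[(a)] the entries of $r(t)$ are distinct, and the entries of $\dot r(t)$ and the leading principal minors of $W(\dot r(t))$ are nonzero.
\end{enumerate}
Let $c_{ij}(t)=(r_i(t),r_j(t))$ for $i<j$. A further small perturbation preserves (a) on a subinterval and ensures that:
\begin{enumerate}
\item[(b)] each planar curve $c_{ij}$ is immersed, and its only self-intersections are transversal double points;
\item[(c)] no time corresponds to double points of two different curves $c_{ij}$.
\end{enumerate}
This follows from the multijet transversality theorem \cite[Ch.~II, Sec.~4]{GG}, by which a generic curve avoids any submanifold of the $q$-fold jet space of codimension greater than $q$. Because $n\ge4$, any three coordinates are independent on $\mc H$. A zero velocity of $c_{ij}$ imposes two conditions on one time, a tangency three conditions on two times, and a triple point four conditions on three times. A violation of (c) imposes four conditions on three times, or at least three on two times.

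By (b) and compactness, there are finitely many double points. Choose the origin of time so that (a) holds at $t=0$ and no $c_{ij}(0)$ is a double point. Multiplying $r$ by a positive constant preserves admissibility and (a)--(c). We choose the constant so that \eqref{eq:amp} holds. In particular, all $x_i(t)$ are positive.

\emph{Step 3: pairwise rates.} A change of time multiplies all the $\omega_{ij}$ by one arbitrary smooth, positive, periodic function, and preserves (a)--(c). By (c), we can choose it so that $\omega_{ij}=x_ix_j$ at all times corresponding to double points of $c_{ij}$. The function $\log(\omega_{ij}/(x_ix_j))$ then vanishes at these times, and so equals $\psi_{ij}\circ c_{ij}$ for some smooth $\psi_{ij}:\R^2\to\R$. To see this near a double point, take coordinates in which the two branches are the axes, and add the two functions given on them. Near other points the extension is immediate, and a partition of unity completes the construction. With $K_{ij}=e^{\psi_{ij}}$ for $i<j$, our curve is a periodic solution of the dynamics \eqref{eq:K}.

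\emph{Step 4: stability.} For $i\le n-2$ and $t$ near $0$, let $\nu_i(t)=\diag(\dot r(t))^{-1}u_{in}$. The common kernel in $\mc H$ of the functionals $\nu_i(0)^T$ is $\R\dot r(0)$, so they are coordinates on the quotient $\mc H/\R\dot r(0)$.

We use the following theorem \cite{FF,Ballantine}: if all leading principal minors of a real square matrix $W$ are positive, there is a positive diagonal $D$ such that $DW$, and hence $WD$, has only positive real eigenvalues. By changing the signs of columns, it also applies when the minors are merely nonzero, with $D$ of arbitrary signs. Take such a matrix $D=\diag(d_i)$ for $W=W(\dot r(0))$, and put
$$\Gamma(t)=-\sum_{i=1}^{n-2}d_i\,Gu_{in}\nu_i(t)^T.$$
Then $\Gamma(0)\dot r(0)=0$, and $\Gamma(0)$ acts on the quotient as the Hurwitz matrix $-WD$.

Let $\chi\ge0$ be smooth and supported in a short interval $(0,\alpha)$, with integral $\ell$. The covector $\nu_i(t)^T$ involves only the coordinates $i$ and $n$, and annihilates the tangent of $c_{in}$. The arc $c_{in}([0,\alpha])$ contains no double point. Using a tubular neighborhood of this arc, we can add to $\psi_{in}$ a smooth function that vanishes on the whole curve $c_{in}$ and whose differential along it is
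$$\frac{\chi(t)\,d_i\,\nu_i(t)^T}{\omega_{in}(t)\,(r_i(t)-r_n(t))}.$$
Do this for every $i\le n-2$. The periodic solution is unchanged, and $\chi(t)\Gamma(t)$ is added to the matrix of its variational equation.

Let $\Psi_0$ be the monodromy matrix before this modification. As $\alpha\to0$ with $\ell$ fixed, the new monodromy matrix tends to $\Psi_0e^{\ell\Gamma(0)}$. All these matrices fix $\dot r(0)$. On the quotient, the limit has norm less than one if $\ell$ is large. For such an $\ell$ and small $\alpha$, all nontrivial Floquet multipliers lie in the open unit disk. The periodic solution is then orbitally exponentially stable \cite[Ch.~IX]{Hartman}. \hfill$\blacksquare$

\subsection*{Proof of Lemma \ref{lem:ladder}}

For $0<\theta\le\pi/m$, let $\mu=\sqrt{\cos\theta}$ and
$$D(\theta)=\sin\frac{(m+1)\theta}2-\frac1\mu\sin\frac{(m-1)\theta}2.$$
We have $D(\theta)=\theta+O(\theta^3)$ near $0$, and $D(\pi/m)<0$. So $D$ has a first positive zero $\theta^*<\pi/m$. For $0<\theta<\theta^*$, the numbers
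$$a_j=\frac{\sin\big((j-\frac{m+1}2)\theta\big)}{D(\theta)}$$
satisfy \eqref{eq:l0}--\eqref{eq:l2}. Moreover, $\sigma\to m$ and $\mu\to1$ as $\theta\to0$, while $\sigma\to\infty$ as $\theta\to\theta^*$. The left side of \eqref{eq:l3} minus its right side thus goes from a positive limit to $-\infty$. We fix a $\theta$ at which it vanishes.

Put $t_j=\tan(j\theta/2)$ for $0\le j\le m$. Since $a_m>0$, equation \eqref{eq:l1} gives $a_{m+1}-a_m\ge1$, and hence
$$\sigma\ge\frac{a_{m+1}+a_m}{a_{m+1}-a_m}=\frac{t_m}{t_1}.$$
The identity $t_{j+1}-t_j=t_1(1+t_jt_{j+1})$ first gives $t_j\ge jt_1$, and then
$$\frac{t_m}{t_1}\ge m+t_1^2\sum_{j=0}^{m-1}j(j+1)=m+\frac{m^3-m}3\,t_1^2.$$
Finally, $t_1^2=(1-\mu^2)/(1+\mu^2)\ge1-\mu$, which proves \eqref{eq:l4}. \hfill$\blacksquare$

\end{document}
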